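# Rolling bandwidths over Barron classes: minimax rates and the shape of the window

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax relative error in estimating the asymptotically optimal local linear bandwidth on a window. The model is $D$-variate regression with Gaussian errors, where the regression function, the design density and its reciprocal lie in a spectral Barron ball of order $s>2$. The rate is sharp, logarithms included, for every bounded window weight and every window size. For a fixed window and $s\ge4$, it is $n^{-1/2+3/(4s+2)}$ on a cube, whatever the dimension. On a ball it is $n^{-1/2+3/(4s+2D)}$, which improves with the dimension. Every convex window lies between these two, and the slower rate occurs exactly when the boundary has a flat face. The rate $(\log n/n)^{1/2}$, asserted by Giordano and Parrella for their neural network selector, is unattainable on a fixed convex window, even over infinitely differentiable functions. It is exactly the minimax rate when the window is smoothly tapered and $s=4$.

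**AMS subject classifications:** 62G08, 62G20, 62C20, 42B10.

## 1. Aims and motivations

Take the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\in\mathbb R^D$ has density $f$ and the errors are Gaussian with variance $\sigma^2$. A *rolling bandwidth* minimises the asymptotic mean squared error of the local linear estimator, averaged over a window around the point of estimation. We put this point at the origin and describe the window by a probability density $w$ and a scale $a$.

For a symmetric kernel $\mathcal K$ with second moment matrix $\mu_2I$, the expansion of Ruppert & Wand (1994) gives the $f$-weighted criterion $\frac14\mu_2^2h^4\mathbb B+\sigma^2(nh^D)^{-1}\int\mathcal K^2$. Its minimiser is

$$h_{w,a}=\left\{\frac{D\sigma^2\int\mathcal K^2}{n\mu_2^2\,\mathbb B}\right\}^{1/(D+4)},\qquad \mathbb B=\int w(z)\,\{\Delta m(az)\}^2f(az)\,dz. \tag{2}$$

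Giordano & Parrella (2014), henceforth GP, study (2) when $D=1$ and $w$ is uniform on an interval. They estimate the curvature by a neural network with $O((n/\log n)^{1/2})$ nodes. Their Propositions 1 and 3 assert the rate $(\log n/n)^{1/2}$ for $\mathbb B$ and for the bandwidth. Their Remark 3 proposes an extension to several predictors through the theory of Barron (1993) and Chen & Shen (1998), whose exponents do not deteriorate with the dimension.

Here we ask what any selector can achieve on the function classes of that theory. Theorem 1 gives the minimax rate when $m$, $f$ and $1/f$ lie in a Barron ball of order $s>2$. On a fixed window the exponent does stay away from zero as $D$ grows. It also depends on something that has no counterpart in one dimension, the *curvature of the boundary of the window*. Among convex windows, Theorem 2 shows that balls have the best rate and bodies with a flat face have the worst. Theorem 3 shows that the rate asserted in GP fails for every selector at some fixed smooth function.

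Earlier lower bounds concern Hölder or Sobolev classes. For integrated squared second derivatives in one dimension, the exponent is $\min\{1/2,\,4(s-2)/(4s+1)\}$ in the absence of boundary effects (Bickel & Ritov, 1988; Birgé & Massart, 1995; Huang & Fan, 1999). Its multivariate counterpart tends to zero with $D$. Hall & Marron (1991) give lower bounds for global bandwidths, and Wang & Gasser (1996) for local ones.

It is known that boundary terms can slow down an integral functional; see the atomic functionals of Goldstein & Messer (1992), and Cheng (1997). Chen & Gao (2025) obtain minimax rates for integrals over submanifolds on Hölder classes, where the exponent depends on the submanifold only through its codimension. On Barron classes, Ma & Yang (2026) treat estimation of the function itself. Quadratic functionals of sparse sequences are studied by Cai & Low (2005) and Collier, Comminges & Tsybakov (2017). To our knowledge, neither the rates below nor their dependence on boundary curvature appear in this literature.

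Our proofs use several standard devices: thresholding (Donoho & Johnstone, 1994), linear correction of a pilot estimate (Laurent, 1996), the modulus of continuity (Donoho & Liu, 1991), and Fourier decay for convex bodies (Herz, 1962; Brandolini, Hofmann & Iosevich, 2003).

Section 2 defines the classes and the quantity that measures the cost of a window. Section 3 describes the selector. Section 4 states the minimax rates, and Section 5 treats a single regression function. The assumptions and the proofs are in the appendix.

## 2. From global to local windows

The design is supported on $Q=[-\pi,\pi]^D$, the weight $w$ vanishes outside $Q_0=[-1,1]^D$, and $0<a\le1$. Write $\langle\xi\rangle=1+|\xi|$. The spectral Barron norm of order $t$ is

$$\|g\|_t=\inf\Big\{\int\langle\xi\rangle^t\,d|\mu|(\xi):\ g(u)=\int e^{i\xi\cdot u}\,d\mu(\xi)\text{ for all }u\in Q\Big\}.$$

Barron's original condition corresponds to $t=1$. We work with order $s>2$, so that $\Delta m$ exists.

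The point of transition between local and global windows is $b=n^{-1/(2s+D)}$. Put

$$\bar a=\max(a,b),\qquad N=n\bar a^{\,2s+D}\ge1 .$$

Thus $N=n$ when $a=1$, and $N=1$ when $a\le b$.

Let $\ell=(\ell_k)_{k\in\mathbb Z^D}$ satisfy $\ell_{-k}=\bar\ell_k$ and $|\ell_k|=O(\langle k\rangle^2)$. Define $\tau(\ell)$ as the unique nonnegative root of

$$\sum_k\big(|\ell_k|-\tau\langle k\rangle^s\big)_+^2=N\tau^2. \tag{3}$$

For $\tau>0$ the sum has finitely many nonzero terms, and it is continuous and nonincreasing in $\tau$. The soft-thresholded version of $\ell$ is

$$\psi_k=\ell_k\big(1-\tau(\ell)\langle k\rangle^s/|\ell_k|\big)_+, \tag{4}$$

with $\psi_k=0$ if $\ell_k=0$. Finally, let $e_k(z)=e^{ik\cdot z}$ and $w_k=\int we_k$. The cost of the window is

$$\omega_w(N)=\tau(\ell)\quad\text{for }\ell_k=-|k|^2w_k .$$

## 3. The selection algorithm

The selector uses $s$ and the radius of the class, but not $f$ or $\sigma$. Put $G=(G_1,G_2)=(mf,f)$, and let $JG$ collect the derivatives of $G$ up to order two. Then

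$$\mathbb B=\int w(z)F(JG(az))\,dz,\qquad F(JG)=G_2\{\Delta(G_1/G_2)\}^2,$$

and $F$ is a polynomial in $JG$ and $1/G_2$.

Fix a smooth function $\phi$ with $0\le\phi\le1$, compactly supported in the interior of $Q$ and equal to one near $Q_0$. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. For a function $p$ on $Q$, extended by zero, the statistic

$$\mathbb E_j[p]=\frac1{n'\bar a^D}\sum_{i\in\text{part }j}(Y_i,1)\,p(X_i/\bar a)$$

is unbiased for $\int_Qp(z)G(\bar az)\,dz$.

- *Step 1.* Let $(p_l)$ be an orthonormal basis in $L^2(Q)$ of the polynomials of degree less than $s$, and set $\hat P=\sum_lp_l\,\mathbb E_1[p_l]$. Regard $g=\bar a^{-s}\phi\,\{G(\bar a\,\cdot)-\hat P\}$ as a periodic function $\sum g_ke_k$. Its coefficients are estimated by
$$\hat g^{(j)}_k=(2\pi)^{-D}\bar a^{-s}\Big\{\mathbb E_j[\phi e_{-k}]-\int\phi\hat Pe_{-k}\Big\},\qquad j=2,3.$$

- *Step 2.* Put $R=N^{1/(2s)}$ and $\lambda=\lambda_0\{\log(eN)/N\}^{1/2}$, for a large constant $\lambda_0$. In each of the two components, set $\tilde g_k=\hat g^{(2)}_k$ if $|k|\le R$ and $|\hat g_k^{(2)}|>2\lambda$, and $\tilde g_k=0$ otherwise. The pilot is $\tilde G(u)=\hat P(u/\bar a)+\bar a^s\tilde g(u/\bar a)$. Let $\tilde{\mathbb B}=\int w(z)F(J\tilde G(az))\,dz$.

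- *Step 3.* If $a<b$, put $\hat{\mathbb B}=\tilde{\mathbb B}$. Otherwise let $c_{\iota\alpha}$ be the derivative of $F$ with respect to its argument $\partial^\alpha G_\iota$, evaluated at $J\tilde G$. For $\iota=1,2$ put
$$\ell^\iota_k=\sum_{|\alpha|\le2}a^{2-|\alpha|}\int w(z)\,c_{\iota\alpha}(az)\,\partial^\alpha e_k(z)\,dz .$$
With $\psi^\iota$ obtained from $\ell^\iota$ by (4), set
$$\hat{\mathbb B}=\tilde{\mathbb B}+a^{s-2}\sum_{\iota,k}\psi^\iota_k\big(\hat g^{(3)}_{k,\iota}-\tilde g_{k,\iota}\big).$$

- *Step 4.* Let $\hat\sigma^2$ be the mean of $\{Y_i-(\tilde G_1/\tilde G_2)(X_i)\}^2$ over the observations of part 3 with $X_i\in\bar aQ_0$.

- *Output.* Substitute $\hat{\mathbb B}$ and $\hat\sigma^2$ in (2) to obtain $\hat h$. Put $\hat h=1$ if any step is undefined or $\hat{\mathbb B}\le0$.

The function $\tilde g$ is a network with one hidden layer of cosine units. The proof of Lemma 3 shows that it has $O_p(\{N/\log(eN)\}^{1/2})$ nodes. For a fixed window, this is the size prescribed in GP.

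## 4. Theoretical results for the rate of convergence

Let $\mathcal M$ be the class in assumption (a3) of the appendix, and define

$$\rho=\bar a^{\,s-2}\,\omega_w(N)+\bar a^{\,2s-4}\Big(\frac{\log N}{N}\Big)^{(s-2)/s}. \tag{5}$$

**Theorem 1.** *Under assumptions (a1)–(a4), the minimax relative error for $h_{w,a}$ has order $\rho$, in the following sense.*

*i) There is $c>0$ such that, for all $n$, all $a\in(0,1]$ and every selector $\check h$,*
$$\sup_{\mathcal M}P\big(|\check h/h_{w,a}-1|\ge c\rho\big)\ge\tfrac14 .$$
*This remains true when the design is known to be uniform and $\sigma=1$.*

*ii) The selector of Section 3 satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{0<a\le1}\ \sup_{\mathcal M}P\big(|\hat h/h_{w,a}-1|>M\rho\big)=0 .$$

The second term in (5) does not involve the shape of the window. The next result evaluates the first. Put

$$\beta(\nu)=\frac12-\frac{3}{2(2s+\nu)} .$$

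A *convex window* is the uniform density on a convex body $W\subset Q_0$ with nonempty interior. A *facet* is an intersection of $W$ with a supporting hyperplane that has positive $(D-1)$-dimensional measure; for $D=1$, the endpoints are facets. We call a convex body *round* if it is an interval, or if its boundary is $C^\infty$ with everywhere positive Gaussian curvature.

**Theorem 2.** *Let $s>2$ and let $w$ satisfy (a2).*

*i) We have $\omega_w(N)\gtrsim N^{-1/2}$. Moreover, $\omega_w(N)\asymp N^{-1/2}$ if and only if $w$ belongs to the Sobolev space $H^2(\mathbb R^D)$.*

*ii) For every convex window, $N^{-\beta(D)}\lesssim\omega_w(N)\lesssim N^{-\beta(1)}$.*

*iii) If $W$ has a facet, then $\omega_w(N)\asymp N^{-\beta(1)}$. If it has none, then $\omega_w(N)=o(N^{-\beta(1)})$.*

*iv) If $W$ is a Cartesian product of round bodies, and the smallest dimension of a factor is $\nu$, then $\omega_w(N)\asymp N^{-\beta(\nu)}$. In particular, a ball attains $N^{-\beta(D)}$.*

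**Corollary 1.** *Under assumptions (a1)–(a4), let $s\ge4$ and $b\le a\le1$. The minimax rate is*

$$\begin{aligned}
&a^{-1}(na^{D-1})^{-(s-1)/(2s+1)}&&\text{for a convex window with a facet},\\
&b^{s-2}(b/a)^{(D+1)/2}&&\text{for a ball},\\
&(na^{D+4})^{-1/2}&&\text{for }w\in H^2,\ s>4,\\
&(na^{D+4})^{-1/2}+\{\log N/(na^D)\}^{1/2}&&\text{for }w\in H^2,\ s=4 .
\end{aligned}$$

*For $a\le b$ the rate is $b^{s-2}$ for every $w$.*

**Table 1.** *Exponent $\gamma$ of the minimax rate $n^{-\gamma}$ when $s=4$.*

| Window | $D=1$ | $D=2$ | $D=7$ | $D=22$ |
|---|---|---|---|---|
| Local, $a\le b$ | 2/9 | 1/5 | 2/15 | 1/15 |
| Fixed cube | 1/3 | 1/3 | 1/3 | 1/3 |
| Fixed ball | 1/3 | 7/20 | 2/5 | 9/20 |

**Remark 1.** The role of curvature can be explained as follows. By Green's formula, a small perturbation of a quadratic $m$ changes $\mathbb B$ through its normal derivative on $\partial W$. A ripple of thickness $t$ along a flat face is essentially a ridge function, and its Barron norm is about its height times $t^{-s}$. A ripple along a sphere contains frequencies in all directions, and costs a further factor $t^{-(D-1)/2}$. A Hölder norm does not distinguish between the two.

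**Remark 2.** For a fixed taper $w\in H^2$, the rate is $n^{-1/2}+(\log n/n)^{(s-2)/s}$. So the rate $(\log n/n)^{1/2}$ of GP is minimax, with its logarithm, precisely at $s=4$.

For an interval with $s=4$, the rate is $a^{-1}n^{-1/3}$ when $a\ge n^{-1/9}$. At $a=n^{-1/9}$ it meets the rate $n^{-2/9}$ of Wang & Gasser (1996). When $na^9/\log^3n\to\infty$ it exceeds the bound in Proposition 3(ii) of GP, which therefore cannot hold uniformly over $\mathcal M$.

**Remark 3.** Our target is the plug-in bandwidth (2). We make no claim about the minimiser of the exact finite sample risk. The constants depend on $D$, which is fixed as $n\to\infty$.

## 5. Further extensions: A single regression function

The rates in GP are stated for a fixed $m$, so a minimax bound does not by itself contradict them. The following result removes this difference.

**Theorem 3.** *Assume (a1), with uniform design and $\sigma=1$. Take a convex window with $a=1$, and any sequence of selectors $\check h_n$.*

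*i) If $s>2$ and $\epsilon_n=o(n^{-\beta(D)})$, there is a fixed $m$ with $\|m\|_s<\infty$ and $\Delta m>0$ on $W$ for which $\check h_n/h_{w,1}-1$ is not $O_p(\epsilon_n)$.*

*ii) If $\epsilon_n=n^{-1/2+o(1)}$, there is such an $m$ in $C^\infty(Q)$.*

With $D=1$, part ii) shows that Proposition 3(i) of GP does not hold as stated. The argument there passes from the error of the network to the error of its derivatives by treating differentiation as a bounded operator on $L^2$ (their Lemma 3).

## Appendix: Proofs of the lower and upper bounds

**Assumptions**

- **(a1)** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $X_i$ has density $f$ on $Q$, and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$.
- **(a2)** The weight $w$ is a fixed bounded probability density that vanishes outside $Q_0$.
- **(a3)** We have $s>2$, and $(m,f,\sigma)$ belongs to the class $\mathcal M$ defined by
$$\|m\|_s,\ \|f\|_s,\ \|1/f\|_s\le L,\qquad 1/L\le\sigma\le L,\qquad\mathbb B\ge1/L .$$
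- **(a4)** The radius satisfies $L\ge\max\{\|m_0\|_s+1,\,4(2\pi)^D\}$, where $m_0(u)=|u|^2/(2D)$.

Constants $c,C>0$ do not depend on $n$, $a$ or the member of $\mathcal M$. For a periodic function $\delta=\sum\delta_ke_k$, write

$$[\delta]_t=\sum\langle k\rangle^t|\delta_k|,\qquad|\delta|_2^2=\sum|\delta_k|^2,\qquad\ell(\delta)=\sum\ell_k\delta_k,$$

and put

$$\mathcal D_N=\{\delta:\ [\delta]_s\le1,\ |\delta|_2\le N^{-1/2}\}.$$

We use three elementary facts. First, $\langle\xi+\eta\rangle\le\langle\xi\rangle\langle\eta\rangle$ gives $\|gg'\|_t\le\|g\|_t\|g'\|_t$. Also $\|\partial^\alpha g\|_{s-2}\le\|g\|_s$ for $|\alpha|\le2$.

Second, integration by parts shows that, for every $M$ and every $\eta\in\mathbb R^D$,

$$|(\phi e^{i\eta\cdot})_k|\le C_M\langle k-\eta\rangle^{-M},\qquad\text{hence}\quad[\phi e^{i\eta\cdot}]_s\le C\langle\eta\rangle^s. \tag{6}$$

The same holds for any smooth cutoff supported in the interior of $Q$.

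Third, let $T\delta(u)=\bar a^s\phi(u/\bar a)\delta(u/\bar a)$, where $\phi$ vanishes outside $Q$. Since $\bar a\langle\xi/\bar a\rangle\le\langle\xi\rangle$,

$$\|\bar a^s\delta(\cdot/\bar a)\|_s\le[\delta]_s,\qquad\|T\delta\|_s\le C[\delta]_s,\qquad n\int(T\delta)^2\le CN|\delta|_2^2. \tag{7}$$

**Lemma 1.** *Let $\ell$, $\tau=\tau(\ell)$ and $\psi$ be as in (3)–(4). Then $|\ell_k-\psi_k|\le\tau\langle k\rangle^s$ and $|\psi|_2=\sqrt N\tau$. Every $\delta\in\mathcal D_N$ satisfies $|\ell(\delta)|\le2\tau$, and some real trigonometric polynomial $\delta\in\mathcal D_N$ satisfies $\ell(\delta)=\tau$.*

*Proof.* The first two claims follow from the definitions, and they give $|\ell(\delta)|\le\tau[\delta]_s+\sqrt N\tau|\delta|_2$.

For the last claim assume $\tau>0$, and put $\delta^\circ_k=\bar\psi_k/(N\tau)$. Then $|\delta^\circ|_2=N^{-1/2}$ and

$$\ell(\delta^\circ)=\frac1{N\tau}\sum|\psi_k|\big(|\psi_k|+\tau\langle k\rangle^s\big)=\tau\big(1+[\delta^\circ]_s\big).$$

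Take $\delta=\delta^\circ/(1+[\delta^\circ]_s)$. □

For $\ell_k=-|k|^2w_k$ we have $\ell(\delta)=\int w\Delta\delta$. Since $w$ is not constant on $Q$, some $w_k$ with $k\ne0$ is nonzero. Testing with a multiple of that $e_k$ gives the first of the bounds

$$cN^{-1/2}\le\omega_w(N)\le C. \tag{8}$$

The second follows from $|w_k|\le1$. Below we write $\omega=\omega_w(N)$.

The next lemma shows that a Barron coefficient in front of $w$ adds little to the cost of the window.

**Lemma 2.** *For $\delta\in\mathcal D_N$, $|\alpha|\le2$, $0<a\le1$ and any function $\kappa$ on $Q$,*

$$\Big|\int w(z)\kappa(az)\partial^\alpha\delta(z)\,dz\Big|\le C\|\kappa\|_{s-2}\big\{\omega+a^{s-2}N^{-(s-2)/s}\big\}.$$

*Proof.* By Lemma 1 we can write $w_k=u_k+v_k$, where

$$|u_k|\le4\omega\langle k\rangle^{s-2},\qquad\sum|k|^4|v_k|^2=N\omega^2,\qquad|v_k|\le|w_k| .$$

(For $k=0$ take $v_0=w_0$.) For $l\in\mathbb Z^D$,

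$$\int we_l\,\partial^\alpha\delta=\sum_k(ik)^\alpha w_{k+l}\,\delta_k .$$

The terms in $u$ contribute at most $4\omega\langle l\rangle^{s-2}$. For the terms in $v$, use $\langle k\rangle^2\le2|k+l|^2+2\langle l\rangle^2$ and the Cauchy–Schwarz inequality. They contribute at most $2\omega+CN^{-1/2}\langle l\rangle^2$.

The integral is also bounded by $C\|\partial^\alpha\delta\|_{L^2(Q)}$. Splitting the frequencies at $R=N^{1/(2s)}$ bounds this by $C(R^2N^{-1/2}+R^{2-s})=2CR^2N^{-1/2}$. Combining the two estimates,

$$\Big|\int we^{i\eta\cdot z}\,\partial^\alpha\delta\Big|\le C\omega\langle\eta\rangle^{s-2}+CN^{-1/2}\min(\langle\eta\rangle,R)^2 \tag{9}$$

for $\eta\in\mathbb Z^D$. Since $w=w\phi$, expanding $\phi e^{i\eta\cdot}$ and using (6) extends (9) to all $\eta\in\mathbb R^D$.

Now put $\eta=a\xi$. If $s\ge4$, the right side of (9) is at most $C\omega\langle\xi\rangle^{s-2}$, by (8). If $s<4$, use

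$$\min(\langle a\xi\rangle,R)^2\le C+C(a|\xi|)^{s-2}R^{4-s},\qquad R^{4-s}N^{-1/2}=N^{-(s-2)/s},$$

together with (8). In both cases, integrate against a measure representing $\kappa$. □

To prove a uniform $O_p$ bound, it suffices to prove it along arbitrary sequences of scales and members of $\mathcal M$, with $n\to\infty$ and with $N$ either bounded or tending to infinity. We use this convention in Lemma 3 and Proposition 1.

**Lemma 3.** *Under assumptions (a1)–(a3), let $\delta=g-\tilde g$. Then $[\delta]_s=O_p(1)$, $\bar a^s[\delta]_0=o_p(1)$, and*

$$\sum\langle k\rangle^4|\delta_k|^2=O_p\big(N^{-1/2}+(\log N/N)^{(s-2)/s}\big). \tag{10}$$

*Moreover, $\tilde G$ agrees near $\bar aQ_0$ with a function $G^*$ on $Q$ such that $\|G^*\|_s+\|1/G_2^*\|_s=O_p(1)$.*

*Proof.* Each component of $\mathbb E_j[p]$ satisfies

$$\operatorname{Var}\mathbb E_j[p]\le\frac{C\|p\|_{L^2}^2}{n\bar a^D}=\frac{C\bar a^{2s}\|p\|^2_{L^2}}{N}. \tag{11}$$

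*The polynomial fit.* Let $r$ be the largest integer less than $s$. Let $E_\eta(z)$ be $e^{i\eta\cdot z}$ minus its Taylor polynomial of degree $r$. We claim that

$$\sup_Q|E_\eta|+[\phi E_\eta]_s\le C|\eta|^s .$$

For $|\eta|\le1$, every derivative of $E_\eta$ is $O(|\eta|^{r+1})$ on $Q$. For $|\eta|>1$, apply (6) to the exponential and bound the polynomial by $C|\eta|^r$. This proves the claim.

Since $\|G\|_s\le C$, integrating with $\eta=\bar a\xi$ gives a polynomial $P$ of degree at most $r$ such that

$$\sup_Q|G(\bar a\,\cdot)-P|+[\phi\{G(\bar a\,\cdot)-P\}]_s\le C\bar a^s .$$

Together with (11), this shows that the coefficients of $\hat P-P$ are $O_p(\bar a^s)$. Hence $[g]_s=O_p(1)$.

*Thresholding.* Suppose first that $N$ is bounded. Then $\tilde g$ has boundedly many coefficients, each $O_p(1)$, and $\bar a\to0$. The first three claims follow.

Now let $N\to\infty$. The summands $(Y_i,1)(\phi e_{-k})(X_i/\bar a)$ have $q$-th absolute moments at most $q!\,C^q\bar a^D$, and $n\bar a^D\ge N$. Bernstein's inequality and a union bound show that, for $\lambda_0$ large,

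$$\max_{|k|\le R}|\hat g_k^{(2)}-g_k|\le\lambda$$

with probability tending to one. On this event, in each component,

$$|\delta_k|\le3\min(|g_k|,\lambda)\quad(|k|\le R),\qquad\delta_k=g_k\quad(|k|>R).$$

A retained coefficient has $|g_k|>\lambda$, so at most $[g]_0/\lambda$ are retained. Also $[\delta]_s\le3[g]_s$. For every fixed $K$ we have $[\delta]_0\le C\lambda K^D+K^{-s}[\delta]_s$, so $[\delta]_0=o_p(1)$.

The frequencies $|k|>R$ contribute at most $R^{4-2s}[g]_s^2=N^{-(s-2)/s}[g]_s^2$ to (10). For the others there are two cases. If $s\le4$, then

$$\sum\langle k\rangle^4\min(|g_k|,\lambda)^2\le\lambda^{2-4/s}\sum(\langle k\rangle^s|g_k|)^{4/s}\le\lambda^{2-4/s}[g]_s^{4/s}.$$

If $s>4$, the same sum is at most $C\lambda^2K^{D+4}+\lambda K^{4-s}[g]_s$. The choice $K=(\log N)^{1/(s-4)}$ makes this $O_p(N^{-1/2})$. This proves (10).

*The extension.* Put $G^*=G-\bar a^s\delta(\cdot/\bar a)$. It agrees with $\tilde G$ near $\bar aQ_0$, and $\|G^*\|_s=O_p(1)$ by (7).

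Write $G_2^*=f(1-\zeta)$. The function $\zeta$ has a representing measure with total variation $M_0\le2L\bar a^s[\delta]_0=o_p(1)$ and with $s$-th moment $M_s\le2L[\delta]_s$. The inequality $\langle\xi_1+\dots+\xi_j\rangle^s\le j^{s-1}\sum_i\langle\xi_i\rangle^s$ gives $\|\zeta^j\|_s\le j^sM_sM_0^{j-1}$. Therefore $1/G_2^*=f^{-1}\sum_{j\ge0}\zeta^j$ has norm $O_p(1)$. □

**Proposition 1.** *Under assumptions (a1)–(a3), $\hat{\mathbb B}-\mathbb B=O_p(\rho)$ and $\hat\sigma^2-\sigma^2=O_p(\rho)$.*

*Proof.* Near $\bar aQ_0$ we have $G-\tilde G=\bar a^s\delta(\cdot/\bar a)$. By Lemma 3, with probability tending to one, $\tilde G_2\ge1/(2L)$ on $\bar aQ_0$. The first two derivatives of $F$ are then $O_p(1)$, uniformly on the segments joining $JG$ to $J\tilde G$.

If $a<b$, it follows that $|\tilde{\mathbb B}-\mathbb B|=O_p(\bar a^{s-2}[\delta]_s)$. This is $O_p(\rho)$ by (8).

If $a\ge b$, Taylor's formula and Parseval's identity give

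$$\mathbb B=\tilde{\mathbb B}+a^{s-2}\sum_\iota\ell^\iota(\delta_\iota)+O_p\Big(a^{2s-4}\sum\langle k\rangle^4|\delta_k|^2\Big).$$

The remainder is $O_p(\rho)$ by (8) and (10).

Condition on the first two parts of the sample, and put $\tau_\iota=\tau(\ell^\iota)$. As an estimator of $\ell^\iota(\delta_\iota)$, the sum $\sum_k\psi^\iota_k(\hat g^{(3)}_{k,\iota}-\tilde g_{k,\iota})$ has bias at most $\tau_\iota[\delta]_s$, by Lemma 1. Its variance is at most $C|\psi^\iota|_2^2/N=C\tau_\iota^2$, by (11).

On $aQ_0$, each $c_{\iota\alpha}$ agrees with a polynomial in $JG^*$ and $1/G_2^*$. This polynomial has $\|\cdot\|_{s-2}$-norm $O_p(1)$, by Lemma 3. Lemmas 1 and 2 therefore give

$$\tau_\iota\le\sup_{\delta'\in\mathcal D_N}|\ell^\iota(\delta')|=O_p\big(\omega+a^{s-2}N^{-(s-2)/s}\big).$$

Hence $a^{s-2}\tau_\iota=O_p(\rho)$, where (8) covers the case $N<e$. This proves the first claim.

The estimator $\hat\sigma^2$ averages a number of terms of order $n\bar a^D\to\infty$. Given the pilot, these have mean $\sigma^2+O_p(\bar a^{2s}|\delta|_2^2)$ and variance $O_p(1)$. Since $(n\bar a^D)^{-1/2}=\bar a^sN^{-1/2}$, the second claim follows from (8) and (10). □

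The last lemma locates the Fourier mass of a convex window.

**Lemma 4.** *Let $W\subset Q_0$ be a convex body, let $\kappa$ be positive and Lipschitz on $W$, and put $v=\kappa1_W$ and $v_k=\int ve_k$. Then*

$$\sum_{|k|\le K}|k|^2|v_k|^2\le CK\qquad(K\ge1).$$

*For every $N\ge1$ there is a real trigonometric polynomial $\delta\in\mathcal D_N$ with $|\int v\Delta\delta|\ge cN^{-\beta(D)}$. Here the constants may depend on $\kappa$ and $W$.*

*Proof.* Integration over the chords parallel to $y$ shows that $W\triangle(W+y)$ has volume of order $|y|$ for $|y|\le1$. Hence $\|v(\cdot+y)-v\|_{L^2}^2\asymp|y|$. Apply Parseval's identity and average over $|y|\le1/K$ to get

$$\sum_k|v_k|^2\min(1,|k|^2/K^2)\asymp1/K. \tag{12}$$

This gives the first claim, and also $\sum_{|k|>K}|v_k|^2\le C/K$.

For a constant $M$, the frequencies with $|k|\le K/M$ or $|k|>MK$ thus contribute at most $C/(MK)$ to (12). Fix $M$ large and let $S=\{k:K/M<|k|\le MK\}$. Then $V^2=\sum_{k\in S}|v_k|^2\ge c/K$.

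Take $K=N^{1/(2s+D)}$, and put $\delta_k=\eta N^{-1/2}\bar v_k/V$ on $S$ and $\delta_k=0$ elsewhere. By the Cauchy–Schwarz inequality, $[\delta]_s\le C\eta K^{s+D/2}N^{-1/2}=C\eta$. So $\delta\in\mathcal D_N$ for a small constant $\eta$. Finally,

$$\Big|\int v\Delta\delta\Big|\ge(K/M)^2\eta N^{-1/2}V\ge cK^{3/2}N^{-1/2}=cN^{-\beta(D)}.\qquad\square$$

**Proof of Theorem 1.** Part ii) follows from Proposition 1, because $\rho\to0$ and both $\mathbb B$ and $\sigma$ are bounded away from zero. To see that $\rho\to0$, note that $\bar a\to0$ if $N$ is bounded, while (3) gives $\omega\to0$ if $N\to\infty$.

For part i), fix $f=f_0=(2\pi)^{-D}$ and $\sigma=1$. By (a4), every perturbation of $m_0$ with norm at most $1/2$ belongs to $\mathcal M$, since $\Delta m_0=1$. On these functions $\mathbb B$ is bounded above and below. A separation in $\mathbb B$ therefore gives a relative separation of the same order in $h_{w,a}$.

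By Le Cam's argument, it suffices to find two hypotheses, possibly mixtures, whose total variation distance is at most $1/2$ and whose values of $\mathbb B$ are separated. Below, $\eta$ is a small constant and $N_0>1$ is a large one.

If $N\ge N_0$, then $\bar a=a$, and for real $\delta$

$$\mathbb B(m_0+T\delta)=f_0\Big\{1+2a^{s-2}\int w\Delta\delta+a^{2s-4}\int w(\Delta\delta)^2\Big\}. \tag{13}$$

*The first term of (5).* By Lemma 1, choose a real $\delta\in\mathcal D_N$ with $\int w\Delta\delta=\omega$. By (7), the functions $m_0\pm\eta T\delta$ belong to $\mathcal M$, and the Kullback divergence between the two laws is at most $C\eta^2$. By (13), their values of $\mathbb B$ differ by $4f_0\eta a^{s-2}\omega$.

*The second term of (5).* Put $\epsilon=\eta(\log N/N)^{1/2}$ and $K=(N/\log N)^{1/(2s)}$. Let $\mathcal J$ be the set of multiples of $\lceil\sqrt K\rceil$ in $[K,2K]$, so that $|\mathcal J|\asymp\sqrt K$. For $j\in\mathcal J$ define

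$$\delta^{(j)}(z)=\pm\epsilon\cos(jz_1),$$

with the sign chosen so that $\int w\Delta\delta^{(j)}\ge0$. Then $[\delta^{(j)}]_s\le3^s\eta$. The Riemann–Lebesgue lemma gives $\int w\cos^2(jz_1)\ge1/4$ for $N_0$ large. By (13), with $T_j=T\delta^{(j)}$,

$$\mathbb B(m_0+T_j)-\mathbb B(m_0)\ge\tfrac14f_0a^{2s-4}\epsilon^2K^4=ca^{2s-4}(\log N/N)^{(s-2)/s}.$$

Compare the uniform mixture of these alternatives with $m_0$. The chi-square divergence satisfies

$$1+\chi^2=\frac1{|\mathcal J|^2}\sum_{j,j'}\Big(\int e^{T_jT_{j'}}f_0\Big)^n\le\frac1{|\mathcal J|^2}\sum_{j,j'}\exp\Big(n\Big|\int T_jT_{j'}\Big|+n\int T_j^2T_{j'}^2\Big).$$

The last integral term is at most $Cna^{4s+D}\epsilon^4\le C\log^2N/N$. The preceding one is at most $C\eta^2\log N$ when $j=j'$. When $j\neq j'$ it is at most $CK^{-1}\log N$, since $\phi^2$ is smooth and $|j\pm j'|\ge\sqrt K$. Hence

$$\chi^2\le CK^{-1/2}N^{C\eta^2}+o(1)\qquad(N\to\infty).$$

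This is small for $N\ge N_0$, if $\eta$ is small and $N_0$ is large. The larger of the two terms of (5) is at least $\rho/2$, so the case $N\ge N_0$ is complete.

*The case $N<N_0$.* Here $\rho\le C\bar a^{s-2}$. Choose a smooth periodic $\delta$ with $\Delta\delta=1$ near $Q_0$. Then $\mathbb B(m_0\pm\eta T\delta)=f_0(1\pm\eta\bar a^{s-2})^2$, and by (7) the Kullback divergence is at most $C\eta^2N_0$. Taking $\eta$ small completes the proof. □

**Proof of Theorem 2.** *Part i).* The lower bound is (8). Equation (3) gives $N\omega^2\le\sum|k|^4|w_k|^2$, which is finite when $w\in H^2$. Conversely, if $N\omega^2$ is bounded, then $\omega\to0$, and Fatou's lemma in (3) gives $\sum|k|^4|w_k|^2<\infty$.

*Part ii).* The lower bound follows from Lemmas 1 and 4. For the upper bound, let $\delta\in\mathcal D_N$ and split $\int w\Delta\delta$ at frequency $K\ge1$. Lemmas 1 and 4 give

$$\omega\le CK^{3/2}N^{-1/2}+\sup_{|k|>K}|k|^{2-s}|w_k|. \tag{14}$$

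If $|w_k|\le C|k|^{-(\nu+1)/2}$, the choice $K=N^{1/(2s+\nu)}$ yields $\omega\le CN^{-\beta(\nu)}$.

Every convex window satisfies this condition with $\nu=1$. Indeed, for $y=\pi k/|k|^2$,

$$2|w_k|\le\|w(\cdot+y)-w\|_{L^1}\le C/|k| .$$

*Part iii).* Suppose that $W$ has a facet in the hyperplane $z\cdot e=t_0$, with outer unit normal $e$. Take a small ball, centred on the facet, inside which $W$ coincides with a half-space. Let $\phi_0\ge0$ be a smooth bump supported in this ball and positive at its centre. Take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and put

$$\delta(z)=t^s\phi_0(z)\,\varphi\big((z\cdot e-t_0)/t\big),\qquad t=N^{-1/(2s+1)}.$$

Writing $\varphi$ as a Fourier integral and applying (6) gives $[\delta]_s\le C$. Also $|\delta|_2^2\le Ct^{2s+1}=C/N$. The divergence theorem gives $\int w\Delta\delta=ct^{s-1}=cN^{-\beta(1)}$. By Lemma 1 and part ii), $\omega\asymp N^{-\beta(1)}$.

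Now suppose that $W$ has no facet, so that $D\ge2$. Let $A_e(t)$ be the $(D-1)$-dimensional volume of $W\cap\{z\cdot e=t\}$. By Brunn's theorem, $A_e^{1/(D-1)}$ is concave on its support. It vanishes at both ends of the support because there is no facet. Hence $A_e$ is absolutely continuous on $\mathbb R$, and $\int|A_e'|=2\max A_e$.

Let $e_j\to e$ be unit vectors. Then $A_{e_j}(t)\to A_e(t)$ for every $t$ other than the two endpoints. By concavity, $A_{e_j}'\to A_e'$ almost everywhere. Upper semicontinuity of the volume of sections gives $\limsup_j\max A_{e_j}\le\max A_e$. By Scheffé's lemma, $A'_{e_j}\to A'_e$ in $L^1$.

The family $\{A_e'\}$ is therefore compact in $L^1$, and the Riemann–Lebesgue lemma holds uniformly over it. With $e=k/|k|$,

$$|k|\,|w_k|=\frac1{|W|}\Big|\int A_e'(t)e^{i|k|t}\,dt\Big|\longrightarrow0\qquad(|k|\to\infty).$$

Taking $K=\eta N^{1/(2s+1)}$ in (14) gives $\limsup_NN^{\beta(1)}\omega\le C\eta^{3/2}$. Let $\eta\to0$.

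*Part iv).* We use the following classical result (Herz, 1962): a round body $W'\subset\mathbb R^{\nu'}$ satisfies

$$\Big|\int_{W'}e^{i\xi\cdot z}dz\Big|\le C\langle\xi\rangle^{-(\nu'+1)/2}.$$

Multiplying these bounds over the factors gives $|w_k|\le C\langle k\rangle^{-(\nu+1)/2}$. Then (14) gives the upper bound.

For the lower bound, apply Lemma 4 in dimension $\nu$ to the smallest factor, and regard the resulting $\delta$ as a function of all $D$ coordinates. This changes neither its two norms nor $\int w\Delta\delta$. Lemma 1 completes the proof. □

**Proof of Corollary 1.** Substitute Theorem 2 in (5), with $N=(a/b)^{2s+D}$. For $s\ge4$, the second term of (5) is dominated by the first, except when $s=4$ and $w\in H^2$. For $a\le b$ we have $N=1$, and (8) applies. □

**Proof of Theorem 3.** Let $\mathcal F$ be the Banach space of real functions with $\|m\|_s<\infty$ in part i), and the Fréchet space $C^\infty(Q)$ in part ii). Smooth functions are dense in both; in the first case, truncate the representing measure. The set $U=\{m\in\mathcal F:\Delta m>0\text{ on }W\}$ is nonempty and open.

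Suppose that the relative error is $O_p(\epsilon_n)$ at every $m\in U$. Then $U$ is the union of the sets

$$U_j=\Big\{m\in U:\ P_m\big(|\check h_n/h_{w,1}(m)-1|>j\epsilon_n\big)\le\tfrac18\text{ for all }n\ge j\Big\}.$$

For fixed $n$, the law $P_m$ is continuous in $m$ for total variation, and $h_{w,1}(m)$ is continuous. The probability in the display is thus lower semicontinuous, so each $U_j$ is closed in $U$.

By Baire's theorem, some $U_j$ contains a neighbourhood of a smooth function $m_1$. It then contains $m_1\pm\eta\delta$ for some $\eta>0$ and all real trigonometric polynomials $\delta$ with $[\delta]_s\le1$. In part ii), $s\ge3$ is an integer determined by the neighbourhood, and $\epsilon_n=o(n^{-\beta(D)})$ for this $s$.

Apply Lemma 4 with $\kappa=\Delta m_1$ and $N=n$, and reduce $\eta$ if necessary. The laws under $m_1\pm\eta\delta$ have total variation distance at most $1/2$. Their values of $\mathbb B$ differ by

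$$4\eta f_0\Big|\int w\,\Delta m_1\,\Delta\delta\Big|\ge cn^{-\beta(D)}.$$

At one of the two functions, the relative error therefore exceeds $cn^{-\beta(D)}$ with probability at least $1/4$. For large $n$ this contradicts the definition of $U_j$. □
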